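# Beyond the Least Squares Rates: Estimating Typical Two-Dimensional Chirps in Unknown Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** From an $M\times N$ image, least squares estimates the amplitudes of a 2-D chirp model at the rate $(MN)^{-1/2}$, with corresponding rates for the other parameters. We show that under stationary errors the right benchmark replaces $MN$ by the trace of the inverse error covariance matrix. Throughout, the number of components is known, and probabilities include a uniform draw of the true parameter from a box. For Gaussian errors, and for linear errors with finite Fisher information, no estimator beats this benchmark. We construct an estimator that uses no knowledge of the errors. From a suitable starting value it attains, for every stationary field of finite variance, the benchmark of an image whose sides are shorter by a constant factor. This factor depends on the confidence level but not on the field. For linear errors the approximate least squares estimator is a suitable start, and for ARMA errors the upper and lower bounds have the same order. For linear errors with finite Fisher information, the least squares rates are optimal exactly when the reciprocal of the spectral density is integrable. This fails on an open set of first order moving averages. For other fields the gain can be polynomial or exponential.

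## 1 Introduction

We consider the two-dimensional chirp model with a known number $p$ of components,
$$
y(m,n)=\sum_{k=1}^p\big(A_k^0\cos\phi_k^0(m,n)+B_k^0\sin\phi_k^0(m,n)\big)+X(m,n),\qquad 1\le m\le M,\ 1\le n\le N, \tag{1}
$$
where $\phi_k^0(m,n)=\alpha_k^0m+\beta_k^0m^2+\gamma_k^0n+\delta_k^0n^2$. The unknowns are the amplitudes $A_k^0,B_k^0$, the frequencies $\alpha_k^0,\gamma_k^0$ and the frequency rates $\beta_k^0,\delta_k^0$. The error field $X$ is stationary, and its law is unknown.

The model describes textures and fringe patterns; see Friedlander and Francos [4]. For one component and linear errors, Lahiri and Kundu [12] obtained a normal limit for the least squares estimator (LSE). Its rates are $(MN)^{-1/2}$ for the amplitudes, $M^{-3/2}N^{-1/2}$ for $\alpha$ and $M^{-5/2}N^{-1/2}$ for $\beta$, and symmetrically for $\gamma,\delta$. Grover, Kundu and Mitra [8] introduced the approximate least squares estimator (ALSE), which maximises a periodogram-type function. That paper and its successors [9, 16] take the LSE rates as the standard to be reached.

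We ask what the best rates really are, and whether they can be reached without knowing the error law.

For sinusoids, least squares is asymptotically efficient when the spectral density $f$ is continuous and positive (Grenander and Rosenblatt [7]), because a sinusoid meets the noise at one frequency only. A typical chirp spreads its energy over all frequencies, so it can be observed where the noise is weakest. If $f$ has zeros, this changes the rate. In two dimensions zeros are not exceptional, since a complex transfer function of two real variables can have zeros that survive perturbation.

Let $\Gamma_{M,N}$ be the covariance matrix of the errors in (1), and put
$$
\mathcal I(M,N)=\operatorname{tr}\Gamma_{M,N}^{-1}.
$$
With the true parameter drawn uniformly from a box, we prove the following.

* For Gaussian errors, or linear errors with finite Fisher information, no estimator beats the LSE rates with the factor $(MN)^{-1/2}$ replaced by $\mathcal I(M,N)^{-1/2}$.
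* One algorithm, suitably started, achieves the factor $(K^2\mathcal I(\lfloor M/K\rfloor,\lfloor N/K\rfloor))^{-1/2}$ for every stationary field of finite variance. The constant $K$ depends on the confidence level but not on the field. This follows from a finite sample inequality for deterministic errors.
* For ARMA errors, invertible or not, these two bounds have the same order, which we compute.

The closest earlier work is of three kinds. Cramér–Rao bounds for signals in coloured noise were computed by Ghogho and Swami [5]. Hannan [10] and Robinson [15] adapt to an unknown spectral density in regression, when it is positive and the rate is that of least squares. Vitale [17] and Adenstedt [1] found faster rates for the mean of a series whose spectral density has a zero of known order at the origin. Here the zero set is unknown and may be a curve or an open set. We know of no earlier estimator for (1) that improves on the LSE rates in this setting.

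Our weight matrix is of the kind used in the Capon [2] and APES [13] spectral estimators. Decreasing a regularisation parameter along the iterations is familiar from reweighted least squares [3]. The difficulty is that the weight matrix has dimension proportional to the sample size, may be arbitrarily ill-conditioned, and is computed from the same data. We never need it to estimate an inverse covariance matrix consistently. Instead we fix the errors and average over the chirp.

Section 2 gives the assumptions and a result on starting values. Section 3 describes the estimator, and Section 4 states the general bounds. Section 5 treats linear errors and gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Model Assumptions, Notation and a Preliminary Result

Write $\Lambda=\{1,\dots,M\}\times\{1,\dots,N\}$, $T=MN$ and $t=(m,n)$. The vector $\theta\in\mathbb R^{6p}$ lists $(A_k,B_k,\alpha_k,\beta_k,\gamma_k,\delta_k)$ for $k\le p$. With $c_k=A_k-\mathrm iB_k$ and $w_k=e^{\mathrm i\phi_k}$, the signal is $s_\theta=\sum_k\operatorname{Re}(c_kw_k)$.

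Let $S$ be the diagonal matrix made of $p$ copies of $(1,1,M,M^2,N,N^2)$. The LSE rates say that $S(\hat\theta-\theta^0)$ has order $T^{-1/2}$. Limits are taken as $\min\{M,N\}\to\infty$. For a singular positive semidefinite matrix $R$ we put $\operatorname{tr}R^{-1}=\infty$.

**Assumption 1.** The parameter $\theta^0$ is independent of $X$ and uniformly distributed on a compact box $\Pi\subset\mathbb R^{6p}$ with non-empty interior. On $\Pi$ we have $|c_1|>\dots>|c_p|>0$, $\alpha_k,\gamma_k,\delta_k\in(0,\pi)$ and $\beta_k\in(0,\pi/2)$.

The range of $\beta_k$ removes an ambiguity: subtracting each of the four non-linear parameters from $\pi$ turns $w_k$ into $\bar w_k$. The estimator does not use $\Pi$.

**Assumption 2.** The field $X$ is real and weakly stationary, with mean zero and finite variance.

**Assumption 3.** The field is linear: $X(m,n)=\sum_{j,k}a(j,k)\epsilon(m-j,n-k)$, where $0<\sum|a(j,k)|<\infty$ and the $\epsilon(m,n)$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

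This is the error model of [8], without the fourth moment. Its spectral density is $f(\xi)=\sigma^2|\sum a(j,k)e^{-\mathrm i(j\xi_1+k\xi_2)}|^2$. The last assumption is used only for lower bounds.

**Assumption 4.** Either $X$ is Gaussian, or Assumption 3 holds and $\epsilon(0,0)$ has an absolutely continuous density with finite Fisher information for location.

We recall the sequential ALSE of [8]. Maximise $|\sum_t y(t)\bar w(t)|$ over chirps $w$ with $(\alpha,\beta,\gamma,\delta)\in[0,\pi]\times[0,\pi/2]\times[0,\pi]^2$, and call the maximiser $\tilde w$. Put $\tilde c=2T^{-1}\sum_t y(t)\overline{\tilde w(t)}$ and subtract $\operatorname{Re}(\tilde c\tilde w)$ from the data. Doing this $p$ times gives $\tilde\theta$.

**Lemma 1.** *Under Assumptions 1 and 3, $S(\tilde\theta-\theta^0)\to0$ in probability.*

*Proof.* A statement of this kind appears in [8]. A proof for the present parameter space is in Appendix D. ∎

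## 3 Method to Obtain the Reweighted Estimator

Choose an integer $K$ with $4\le K\le\min\{M,N\}$. Put $M_0=\lfloor M/K\rfloor$, $N_0=\lfloor N/K\rfloor$ and $d=M_0N_0$. The sites of a patch and its possible positions are
$$
\Lambda_0=\{1,\dots,M_0\}\times\{1,\dots,N_0\},\qquad U=\{0,\dots,M-M_0\}\times\{0,\dots,N-N_0\}.
$$
Let $F$ be the permutation matrix that reflects $\Lambda_0$ through its centre. For an array $v$ on $\Lambda$ define
$$
H_1(v)=|U|^{-1/2}\big(v(u+\nu)\big)_{\nu\in\Lambda_0,\,u\in U},\qquad H(v)=2^{-1/2}\,[\,H_1(v),\ FH_1(v)\,].
$$
Put $G(z,v)=H(z)H(v)^\top$ and $R(v)=G(v,v)$. Thus $R(v)$ is the forward-backward sample covariance matrix of the patches of $v$. For a positive definite $d\times d$ matrix $W$, let
$$
\langle z,v\rangle_W=\frac{\operatorname{tr}(W\,G(z,v))}{\operatorname{tr}W}.
$$
This form is applied entrywise to vectors of arrays.

Fix a smooth non-zero function $h:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$, and write $h(t)=h(m/M)h(n/N)$. Define
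$$
\dot s_\theta=S^{-1}\nabla_\theta s_\theta,\qquad z_\theta=h\,\dot s_\theta,\qquad V_\theta=\langle z_\theta,\dot s_\theta^\top\rangle_I .
$$

*Step 1.* Take a starting value $\theta^{(0)}$, for example the ALSE.

*Step 2.* Given $\theta^{(j)}$, compute
$$
\hat X_j=y-s_{\theta^{(j)}},\qquad \hat W_j=\big(R(\hat X_j)+2^{-j}I\big)^{-1}.
$$

*Step 3.* Using a generalised inverse if necessary, put
$$
\theta^{(j+1)}=\theta^{(j)}+S^{-1}V_{\theta^{(j)}}^{-1}\,\langle z_{\theta^{(j)}},\hat X_j\rangle_{\hat W_j}. \tag{2}
$$

*Step 4.* Repeat Steps 2 and 3 until $\theta^{(J)}$ is reached.

We also allow $J=\infty$. Then $2^{-J}=0$, and $\theta^{(\infty)}$ is the coordinatewise upper limit of the iterates. Each iteration takes $O(T^3)$ arithmetic operations.

## 4 Properties of the Reweighted Estimator

The first theorem makes no stochastic assumption on the errors.

**Theorem 1.** *Let Assumption 1 hold and let $\zeta\in(0,1)$. There are positive constants $K_0,\eta,C$, depending only on $\zeta,\Pi,h$, with the following property. Let $K_0\le K\le\min\{M,N\}$ and $\log_2T\le J\le\infty$. Let $X$ be any fixed real array with $\operatorname{tr}R(X)^{-1}\ge1$. Then, for a set of $\theta^0$ of probability at least $1-\zeta$, every starting value with $|S(\theta^{(0)}-\theta^0)|\le\eta$ gives*
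$$
|S(\theta^{(J)}-\theta^0)|^2\le\frac{C}{K^2\operatorname{tr}\big(R(X)+2^{-J}I\big)^{-1}}. \tag{3}
$$

*Proof.* See Appendix A. ∎

For $J=\infty$, the bound is of order $T^{-1}$ times the harmonic mean of the eigenvalues of $R(X)$. The variance of the LSE corresponds to their arithmetic mean. If $R(X)$ is singular, (3) gives exact recovery. This happens, for example, when $X$ is a sum of fewer than $d/2$ sinusoids of unknown frequencies.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $S(\theta^{(0)}-\theta^0)\to0$ in probability. For each $\zeta\in(0,1)$ there are $K_0$ and $C$, depending only on $\zeta,\Pi,h$, such that if $K_0\le K=o(\min\{M,N\})$ and $\log_2T\le J\le\infty$, then*
$$
\limsup P\left(|S(\theta^{(J)}-\theta^0)|^2>\frac{C}{K^2\operatorname{tr}(\Gamma_{M_0,N_0}+2^{-J}I)^{-1}}\right)\le\zeta .
$$
*For $J=\infty$ the denominator is $K^2\mathcal I(M_0,N_0)$.*

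*Proof.* See Appendix B. ∎

The lower bound applies to each coordinate separately, and to estimators that know the error law.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $1\le\mathcal I(M,N)<\infty$. For every estimator $\hat\theta$, every coordinate $l$ and every $c\in(0,1)$,*
$$
P\Big(S_{ll}\,|\hat\theta_l-\theta^0_l|\le c\,\mathcal I(M,N)^{-1/2}\Big)\le C\sqrt c .
$$
*The constant $C$ depends only on $\Pi$ and, in the non-Gaussian case, on the law of $\epsilon(0,0)$.*

*Proof.* See Appendix B. ∎

So, when both theorems apply, complete knowledge of the error law is worth at most a constant factor in the side lengths of the image, as far as rates are concerned.

## 5 Optimal Rates for Linear Errors

In this section the algorithm starts from the ALSE.

### 5.1 When the least squares rates are optimal

**Theorem 4.** *Let Assumptions 1 and 3 hold.*

*(a) If $\int1/f=\infty$, $K\to\infty$ and $K=o(\min\{M,N\})$, then $\sqrt T\,S(\theta^{(\infty)}-\theta^0)\to0$ in probability.*

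*(b) If $\int1/f<\infty$ and Assumption 4 holds, then no estimator has this property, even in one coordinate.*

*Proof.* See Appendix C. ∎

### 5.2 The exact order

Call $f$ *doubling* if $\int_{2Q}f\le C_f\int_Qf$ for all axis-parallel rectangles $Q\subset\mathbb R^2$. Here $2Q$ is the concentric rectangle with sides twice as long.

By an ARMA field we mean a linear field whose transfer function is a ratio of trigonometric polynomials, with a denominator that does not vanish on the torus. The numerator may have any zero set. All such fields have doubling spectral densities; see Appendix C.

For $q\in\mathbb Z^2$, let $Q_q$ be the closed rectangle with centre $\xi_q=(2\pi q_1/M,2\pi q_2/N)$ and sides $2\pi/M$, $2\pi/N$. Let $f_q$ be the average of $f$ over $Q_q$.

**Theorem 5.** *Let Assumptions 1 and 3 hold, with $f$ doubling. For all large $M,N$,*
$$
\mathcal I(M,N)\asymp\sum_{q\in\Lambda}1/f_q. \tag{4}
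$$
*Given $\zeta$, fix $K\ge K_0$ as in Theorem 2 and take $J=\lceil(\log T)^2\rceil$. These choices do not depend on $f$. There is a constant $C'$, which may depend on $f$, such that*
$$
\limsup P\Big(|S(\theta^{(J)}-\theta^0)|>C'\,\mathcal I(M,N)^{-1/2}\Big)\le\zeta .
$$
*Under Assumption 4 this rate is optimal in every coordinate.*

*Proof.* See Appendix C. ∎

### 5.3 Examples

Let $M\asymp N$. The numerical work in [8] uses errors of the form
$$
X(m,n)=\epsilon(m,n)+\rho_1\epsilon(m-1,n)+\rho_2\epsilon(m,n-1)+\rho_3\epsilon(m-1,n-1).
$$
Consider the open set of coefficients given by
$$
|1+\rho_1^2-\rho_2^2-\rho_3^2|<2\,|\rho_1-\rho_2\rho_3|. \tag{5}
$$
The choice $(0.5,0.4,0.3)$ of [8] lies outside this set, but $(0.5,0.4,-0.3)$ lies inside. Under Assumptions 1, 3 and 4, Theorem 5 gives the following rates.

| Error field | Zeros of $f$ | Order of $\mathcal I$ | Optimal rate for $\beta_k,\delta_k$ |
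|---|---|---|---|
| Any linear field with $f>0$ | none | $N^2$ | $N^{-3}$, the LSE rate |
| Moving average satisfying (5) | two points | $N^2\log N$ | $N^{-3}(\log N)^{-1/2}$ |
| Sum of $\epsilon$ over a site and its four neighbours | a curve | $N^3$ | $N^{-7/2}$ |
| Discrete Laplacian applied $r\ge1$ times to $\epsilon$ | one point | $N^{4r}$ | $N^{-2-2r}$ |

If $f$ vanishes on an open set, Theorem 2 with fixed $K$ and $J=\infty$ gives an error of at most $e^{-cN}$ at any fixed confidence level. The calculations are in Appendix C.

## 6 Conclusion

For typical parameters of (1), the attainable accuracy is governed by the trace of the inverse error covariance matrix. One algorithm, started from the ALSE, attains the optimal order for all ARMA errors with finite Fisher information. It improves on the LSE rates for every linear field with $\int1/f=\infty$.

The results hold outside a set of parameters of small measure, and they make no claim at an individual parameter value. We have not identified sharp constants or run numerical experiments. Without the doubling condition, the upper and lower bounds still differ by a constant factor in the image size, and we do not know how small that factor can be made.

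## Appendix A

Here $X$ is a fixed array, and constants depend only on $\Pi$ and $h$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We drop the superscript on the coordinates of $\theta^0$.

The symbol $\mathbb E$ denotes the average over the non-linear parameters in $[0,2\pi)^{4p}$, with the amplitudes fixed. Their law under Assumption 1 has a bounded density with respect to this average. Upper bounds for $\mathbb E$ of non-negative quantities therefore carry over, up to a constant.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $R(X)$. Write the singular value decomposition and the ideal weights as
$$
H(X)=\sum_{i\le d}\sqrt{\lambda_i}\,\mathbf u_i\mathbf v_i^\top,\qquad W_\tau=(R(X)+\tau I)^{-1}.
$$
None of these depends on $\theta^0$.

We use three elementary facts. First, $|U|\ge T/2$, and each site occurs at most $d$ times in $H_1$. Hence
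$$
\|H(v)\|_2^2\le\frac d{|U|}\sum_t|v(t)|^2,\qquad \frac d{|U|}\le\frac2{K^2}. \tag{6}
$$

Second, suppose that $z$ vanishes wherever $h$ does. Its support then lies in $U+\nu$ for every $\nu\in\Lambda_0$. So $G_1=H_1(z)H_1(v)^\top$ has entries $\chi(\nu'-\nu)$, where
$$
\chi(\ell)=|U|^{-1}\sum_tz(t)v(t+\ell).
$$
It follows that $FG_1F=G_1^\top$, and that
$$
G(z,v)=\tfrac12(G_1+G_1^\top)\quad\text{is symmetric.} \tag{7}
$$

Third, if $\omega_1\ge\dots\ge\omega_d>0$, summation by parts gives
$$
\Big|\sum_i\omega_iY_i\Big|\le\Big(\sum_i\omega_i\Big)\max_{l\le d}\Big|\frac1l\sum_{i\le l}Y_i\Big|. \tag{8}
$$

Put $x_1=m/M$ and $x_2=n/N$. An *atom* of degree $r=r_1+r_2$ is an array $x_1^{r_1}x_2^{r_2}w_k^{\pm1}$, formed with the true chirps. An array has *size* $\rho$ if it is a series in the atoms whose coefficients of degree $r$ have modulus at most $\rho4^{-r}$.

We write $s(b),\dot s(b),z(b)$ for the arrays at $\theta=\theta^0+S^{-1}b$. Then
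$$
s(b)=\sum_k\operatorname{Re}\Big[(c_k+b_{k1}-\mathrm ib_{k2})\,e^{\mathrm i(b_{k3}x_1+b_{k4}x_1^2+b_{k5}x_2+b_{k6}x_2^2)}\,w_k\Big].
$$
Apply Cauchy's estimates on $|x_1|=|x_2|=4$ to the factors multiplying $w_k$. For $|b|\le1$ they show that:

* the entries of $\dot s(b)$ have size $C$;
* $s(b)-s(0)$ and the entries of $\dot s(b)-\dot s(0)$ have size $C|b|$;
* $s(b)-s(0)-\dot s(0)^\top b$ has size $C|b|^2$.

The proof of Theorem 1 needs four lemmas.

**Lemma 2.** *There is a function $\Xi$ of $\theta^0$, with $\mathbb E\,\Xi\le C$, such that $\|H(v)\|+\|H(hv)\|\le\rho\,\Xi$ for all arrays $v$ of size $\rho$.*

*Proof.* This is Weyl differencing. Let $\kappa_M(x)=(1+M\operatorname{dist}(x,2\pi\mathbb Z))^{-2}$. For $g\in C^2_c(-1,2)$, two summations by parts give the first bound below. The second, for integers $\ell\ne0$, follows by integration:
$$
\Big|\sum_mg(m/M)e^{\mathrm ixm}\Big|\le CM\|g\|_{C^2}\,\kappa_M(x),\qquad \mathbb E\,\kappa_M(2\beta\ell)\le C/M. \tag{9}
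$$

An atom of degree $r$, with or without the factor $h$, is a product $z'(m)z''(n)$. Here $z'(m)=g(m/M)e^{\pm\mathrm i(\alpha m+\beta m^2)}$, and $g$ extends from $[0,1]$ to an element of $C_c^2(-1,2)$ of norm at most $C(1+r)^2$. Accordingly $H_1=H'\otimes H''$, where $H'$ and $H''$ are the normalised Hankel matrices of $z'$ and $z''$.

The norm of a Hankel matrix is at most the supremum of the Fourier series of any extension of its entries. Expanding the square and using (9), we get
$$
\|H'\|^2\le\frac2M\sup_x\Big|\sum_mg(m/M)e^{\mathrm i(xm\pm\beta m^2)}\Big|^2\le C(1+r)^4\,\Xi_M(\beta), \tag{10}
$$
where $\Xi_M(\beta)=\sum_{|\ell|\le3M}\kappa_M(2\beta\ell)$ has mean at most $C$. The same holds for $H''$. Since $\|H\|\le\|H_1\|$, summing over the atoms proves the lemma with $\Xi=C\sum_k(\Xi_M(\beta_k)+\Xi_N(\delta_k))$. ∎

Define the symmetric matrix $V^*$ by
$$
b^\top V^*b=\frac1{2|U|}\sum_k\sum_th(t)\,\big|b_{k1}-\mathrm ib_{k2}+\mathrm ic_k(b_{k3}x_1+b_{k4}x_1^2+b_{k5}x_2+b_{k6}x_2^2)\big|^2 .
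$$
The corresponding integral is positive definite because $c_k\ne0$. By Riemann approximation and compactness, $V^*\ge cI$ on $\Pi$ once $\min\{M,N\}$ is large.

**Lemma 3.** *Let $\mathcal J$ be the supremum of $\|\langle z(0),\dot s(0)^\top\rangle_W-V^*\|$ over $W=I$ and $W=W_\tau$, $\tau>0$. Then $\mathbb E\mathcal J\le C/K$.*

*Proof.* Each entry of $\langle z(0),\dot s(0)^\top\rangle_W$ is a combination, with bounded coefficients, of four terms $\langle z,v\rangle_W$. In each term $z=hgw$ and $v=g'w'$, where $g,g'$ are monomials of degree at most two and $w,w'$ are among the $w_k^{\pm1}$.

Suppose that $w'=\bar w$. Then (9) gives $|\chi(\ell)|\le C\kappa_M(2\beta\ell_1)\kappa_N(2\delta\ell_2)$. Only lags with $|\ell_1|<M_0$ and $|\ell_2|<N_0$ occur, so
$$
\mathbb E\|G(z,v)-\chi(0)I\|\le\mathbb E\sum_{\ell\ne0}|\chi(\ell)|\le C\big((1+C/K)^2-1\big)\le C/K.
$$
The contributions of the numbers $\chi(0)$ add up to $V^*$.

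Suppose that $w'\ne\bar w$, and put $Y_i=\mathbf u_i^\top G(z,v)\mathbf u_i$. Take any set $\mathcal S$ of $l$ indices, and let $P$ be the projection onto the corresponding $\mathbf u_i$. Put $\omega(\ell)=\sum_{\nu'-\nu=\ell}P(\nu,\nu')$. Then $\sum_\ell\omega(\ell)^2\le d\|P\|_2^2=dl$, and
$$
\sum_{i\in\mathcal S}Y_i=|U|^{-1}\sum_{t,t'}\omega(t'-t)\,h(t)g(t)g'(t')\,w(t)w'(t').
$$
The products $w(t)w'(t')$ are characters of the parameter torus. If $w$ and $w'$ belong to different components, these characters are distinct. If $w=w'$, each occurs at most four times, because $m+m'$ and $m^2+m'^2$ determine $\{m,m'\}$, and likewise for $n$. Thus
$$
\mathbb E\Big|\sum_{i\in\mathcal S}Y_i\Big|^2\le4|U|^{-2}\,T\,dl\le16\,l/K^2 .
$$

For $j^2\le l<(j+1)^2$, the modulus of $l^{-1}\sum_{i\le l}Y_i$ is at most
$$
j^{-2}\Big(\Big|\sum_{i\le j^2}Y_i\Big|+\sum_{j^2<i<(j+1)^2,\ i\le d}|Y_i|\Big).
$$
This has $L^2$ norm at most $12/(jK)$. Summing the squares over $j$ shows that the maximum in (8) has $L^2$ norm at most $C/K$. Now apply (8) with $\omega_i=1$ and with $\omega_i=(\lambda_i+\tau)^{-1}$. ∎

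The next lemma controls the effect of computing the weights from residuals.

**Lemma 4.** *Let $\mathcal Q$ be the supremum of*
$$
(\operatorname{tr}W_\tau)^{-1/2}\,\|W_\tau^{1/2}G(z,X)W_\tau^{1/2}\|_2
$$
*over $\tau>0$, $|b|\le1$ and all entries $z$ of $z(b)$. Then $\mathbb E\mathcal Q\le CK^{-1/2}$.*

*Proof.* The supremum over $\tau$ is a seminorm in $z$. By the expansion in atoms, it suffices to bound its mean square by $C(1+r)^4/K$ when $z$ is $h$ times an atom of degree $r$.

By (7), $G=G(z,X)$ is symmetric in the basis $(\mathbf u_i)$. With $\omega_i=(\lambda_i+\tau)^{-1}$, the inequality $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$ gives
$$
\|W_\tau^{1/2}GW_\tau^{1/2}\|_2^2\le\|GW_\tau\|_2^2=\sum_i\lambda_i\omega_i^2\,|H(z)\mathbf v_i|^2\le\sum_i\omega_i\,|H(z)\mathbf v_i|^2 .
$$
By (8), we need only bound $\mathbb E\max_lZ_l/l$, where
$$
Z_l=\sum_{i\le l}|H(z)\mathbf v_i|^2=\sum_{t,t'}\Omega_l(t,t')\,\overline{z(t)}\,z(t').
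$$

The matrix $\Omega_l$ is positive semidefinite and does not depend on $z$. By (6), $\|\Omega_l\|\le2K^{-2}$. Splitting $\mathbf v_i$ into its two halves gives, for every array $z$,
$$
|H(z)\mathbf v_i|^2\le|H_1(z)\mathbf v_i'|^2+|H_1(z)\mathbf v_i''|^2. \tag{11}
$$
If $1_t$ is the indicator of the site $t$, then $\sum_tH_1(1_t)^\top H_1(1_t)=(d/|U|)I$. With (11), this gives $\operatorname{tr}\Omega_l\le2lK^{-2}$. Hence $\|\Omega_l\|_2^2\le4lK^{-4}$.

Let $\mathbb E_1$ and $\mathbb E_2$ average over $(\alpha,\beta)$ and $(\gamma,\delta)$. They retain the terms of $Z_l$ with $m=m'$ and with $n=n'$, respectively. Therefore
$$
Z_l=\mathbb E_1Z_l+\mathbb E_2Z_l-\mathbb EZ_l+Z_l^\circ\le\mathbb E_1Z_l+\mathbb E_2Z_l+|Z_l^\circ|,
$$
where $Z_l^\circ$ consists of the terms with $m\ne m'$ and $n\ne n'$.

When $m\neq m'$, the numbers $m'-m$ and $m'^2-m^2$ determine $(m,m')$. So the terms of $Z_l^\circ$ are orthogonal, and $\mathbb E|Z_l^\circ|^2\le4lK^{-4}$.

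The matrix $\mathbb E_2(H''^*H'')$ is diagonal, with entries at most $N_0/(N-N_0+1)\le2/K$. By (10) and (11), simultaneously for all $l$,
$$
\mathbb E_2Z_l/l\le2\|H'\|^2/K\le C(1+r)^4\,\Xi_M(\beta)/K .
$$
The same argument applies to $\mathbb E_1Z_l$.

Finally, $Z_l$ increases with $l$. At the cost of a factor two, we may restrict $l$ to $d$ and the powers of two below it. Summing over these values only,
$$
\mathbb E\max_l\frac{Z_l}l\le\frac{C(1+r)^4}K+\frac C{K^2}\sum_ll^{-1/2}\le\frac{C(1+r)^4}K.\qquad∎
$$

Put $\tau_j=2^{-j}$, $\lambda_*=\min\{\lambda_1,1\}$ and
$$
\mathcal N(\tau)=\sup_{|b|\le1}|\langle z(b),X\rangle_{W_\tau}|.
$$

**Lemma 5.** *The following bounds hold.*

*(a) $\mathbb E\,\mathcal N(\tau)^2\le C/(K^2\operatorname{tr}W_\tau)$ for $\tau>0$.*

*(b) If $\lambda_1>0$, then $\mathbb E\sup_{0\le\tau\le\lambda_1}\mathcal N(\tau)^2\le C/(K^2\operatorname{tr}W_0)$.*

*(c) If $\operatorname{tr}R(X)^{-1}\ge1$, then $\mathbb E\sup_{j\ge0}\mathcal N(\tau_j)^2/(\tau_j+\lambda_*)\le C/K^2$.*

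*Proof.* Let $W$ be a fixed symmetric matrix. By (6), the linear functional $z\mapsto\operatorname{tr}(WG(z,X))$ has Euclidean norm at most $\sqrt2K^{-1}\|WH(X)\|_2$. If $z$ is $h$ times an atom, the variables $z(t)$ are orthogonal and bounded by one. Minkowski's inequality over the atoms then gives
$$
\mathbb E\sup_{|b|\le1}|\operatorname{tr}(WG(z(b),X))|^2\le CK^{-2}\|WH(X)\|_2^2. \tag{12}
$$
Since $\|W_\tau H(X)\|_2^2=\sum_i\lambda_i(\lambda_i+\tau)^{-2}\le\operatorname{tr}W_\tau$, part (a) follows.

For (b), write $W_\tau=W_0-\int_0^\tau W_x^2\,dx$. Apply (12) to $W_0$ and to $W_x^2$, noting that $\|W_x^2H(X)\|_2\le\lambda_1^{-1}(\operatorname{tr}W_0)^{1/2}$. Integrate over $0\le x\le\lambda_1$ by Minkowski's inequality, and use $\operatorname{tr}W_\tau\ge\frac12\operatorname{tr}W_0$ for $\tau\le\lambda_1$.

In (c), the indices with $\tau_j\le\lambda_1$ are covered by (b), because $1/\operatorname{tr}W_0\le\lambda_*$. For the others, put $\Phi(\tau)=\tau\operatorname{tr}W_\tau$. Then $\Phi'(\tau)=\sum_i\lambda_i(\lambda_i+\tau)^{-2}$. On $[\tau,2\tau]$ we have $\Phi'\ge\Phi'(\tau)/4$ and $\Phi\le2\Phi(\tau)$. Hence (12) gives
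$$
\frac{\mathbb E\,\mathcal N(\tau)^2}{\tau}\le\frac C{K^2}\,\frac{\tau\Phi'(\tau)}{\Phi(\tau)^2}\le\frac{16C}{K^2}\Big(\frac1{\Phi(\tau)}-\frac1{\Phi(2\tau)}\Big).
$$
The sum over $\tau=\tau_j>\lambda_1$ telescopes, and $\Phi\ge1/2$ in this range. ∎

*Proof of Theorem 1.* Choose $L$ so that $\Xi\le L$ with probability at least $1-\zeta/3$. From now on, constants may depend on $L$, but not on $\eta$ or $K$. We shall fix a small $\eta\le1/2$ in terms of these constants. By Lemmas 3–5 and Markov's inequality, there is then a $K_0$ such that, for $K\ge K_0$,
$$
\mathcal J\le\eta,\qquad\mathcal Q\le\eta,\qquad\mathcal N(\tau_j)\le\eta^2\sqrt{\tau_j+\lambda_*}\quad\text{for all }j \tag{13}
$$
with probability at least $1-\zeta/3$. We take $K_0$ large enough to ensure $V^*\ge cI$ as well.

Assume (13) and $\Xi\le L$, and put $b_j=S(\theta^{(j)}-\theta^0)$. We prove by induction that
$$
|b_j|\le\eta\sqrt{\tau_j+\lambda_*}. \tag{14}
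$$
This holds for $j=0$. Assume it for $j$, so that $|b_j|\le2\eta\le1$. Write $\tau=\tau_j$ and $\Delta=s(b_j)-s(0)$. Then $\hat X_j=X-\Delta$.

*The weights.* Let $P=W_\tau^{1/2}H(X)$ and $Q=W_\tau^{1/2}H(\Delta)$. We have $\|P\|\le1$. By Lemma 2 and (14),
$$
\|Q\|\le C\eta,\qquad\|Q\|_2\le C|b_j|(\operatorname{tr}W_\tau)^{1/2}.
$$
Moreover,
$$
R(\hat X_j)+\tau I=W_\tau^{-1/2}\,(I+QQ^\top-PQ^\top-QP^\top)\,W_\tau^{-1/2}.
$$
For small $\eta$, the middle factor is within $1/2$ of the identity. Inverting it gives
$$
\hat W_j=W_\tau+W_\tau^{1/2}EW_\tau^{1/2},\qquad\|E\|\le C\eta,\qquad\|E\|_2\le C|b_j|(\operatorname{tr}W_\tau)^{1/2}. \tag{15}
$$
In particular, $\|\hat W_j-W_\tau\|_1\le C\eta\operatorname{tr}W_\tau$ and $\operatorname{tr}\hat W_j\ge\frac12\operatorname{tr}W_\tau$.

*The error term.* By (15) and the Cauchy–Schwarz inequality for the Frobenius product,
$$
|\langle z(b_j),X\rangle_{\hat W_j}|\le2\mathcal N(\tau)+C\mathcal Q|b_j|\le2\mathcal N(\tau)+C\eta|b_j| .
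$$

*The signal term.* We use $|\operatorname{tr}(WG(z,v))|\le\|W\|_1\|H(z)\|\|H(v)\|$ and Lemma 2. In $\langle z(b_j),\Delta\rangle_{\hat W_j}$, replacing $\hat W_j$ by $W_\tau$ costs $O(\eta|b_j|)$. Replacing $z(b_j)$ by $z(0)$ and $\Delta$ by $\dot s(0)^\top b_j$ costs $O(|b_j|^2)$. Since $\mathcal J\le\eta$, we obtain
$$
\langle z(b_j),\Delta\rangle_{\hat W_j}=V^*b_j+O(\eta|b_j|).
$$
In the same way, $V_{\theta^{(j)}}=V^*+O(\eta)$.

Substituting these bounds in (2) gives $|b_{j+1}|\le C_1\mathcal N(\tau_j)+C_1\eta|b_j|$. Fix $\eta$ so small that also $C_1\eta\le1/4$. Then
$$
|b_{j+1}|\le\tfrac14|b_j|+C_1\mathcal N(\tau_j). \tag{16}
$$
By (13) and (14), the right side is at most $\frac12\eta\sqrt{\tau_j+\lambda_*}\le\eta\sqrt{\tau_{j+1}+\lambda_*}$. This completes the induction.

For finite $J$, iterating (16) gives
$$
|b_J|\le4^{-J}+4C_1\sum_{j<J}4^{j-J}\mathcal N(\tau_j).
$$
We have $\operatorname{tr}W_{\tau_J}\le2^{J-j}\operatorname{tr}W_{\tau_j}$. So by Lemma 5(a), the sum has mean at most $C(K^2\operatorname{tr}W_{\tau_J})^{-1/2}$. The term $4^{-J}$ obeys the same bound, because $K^2\operatorname{tr}W_{\tau_J}\le T2^J\le4^J$. Markov's inequality gives (3) outside a further set of probability $\zeta/3$.

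Let $J=\infty$. If $\lambda_1=0$, then $b_j\to0$ by (14). Otherwise, (16) gives $\limsup|b_j|\le\frac43C_1\sup_{\tau\le\lambda_1}\mathcal N(\tau)$, and we use Lemma 5(b) and Markov's inequality. ∎

## Appendix B

*Proof of Theorem 2.* Put $\Gamma_0=\Gamma_{M_0,N_0}$. Stationarity and $F\Gamma_0F=\Gamma_0$ show that $R(X)$ has mean $\Gamma_0$. For $\tau>0$, let
$$
B=\frac{(\Gamma_0+\tau I)^{-1}}{\operatorname{tr}(\Gamma_0+\tau I)^{-1}}.
$$
By Cauchy–Schwarz,
$$
1=(\operatorname{tr}B)^2\le\operatorname{tr}\big(B(R(X)+\tau I)B\big)\,\operatorname{tr}(R(X)+\tau I)^{-1}.
$$
Dividing by the last factor and taking expectations over $X$, we get
$$
E\,\frac1{\operatorname{tr}(R(X)+\tau I)^{-1}}\le\frac1{\operatorname{tr}(\Gamma_0+\tau I)^{-1}}. \tag{17}
$$
Letting $\tau\downarrow0$ extends (17) to $\tau=0$. There its right side is at most $\operatorname{Var}X(0,0)/d$, which tends to zero. So $\operatorname{tr}R(X)^{-1}\ge1$ with probability tending to one.

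Apply Theorem 1 conditionally on $X$, with $\zeta/2$ in place of $\zeta$. Its conclusion holds for all starting values within distance $\eta$, so the dependence of $\theta^{(0)}$ on the data does not matter. Markov's inequality applied to (17) finishes the proof. ∎

*Proof of Theorem 3.* Write $\Gamma=\Gamma_{M,N}$ and $\mathcal I=\mathcal I(M,N)$. We first show that, for each array $\Delta$ on $\Lambda$, the total variation distance satisfies
$$
d_{TV}(X,X+\Delta)\le C(\Delta^\top\Gamma^{-1}\Delta)^{1/2}. \tag{18}
$$
For Gaussian errors this is Pinsker's inequality.

For linear errors, write $X|_\Lambda=\mathbf A\epsilon$, so that $\Gamma=\sigma^2\mathbf A\mathbf A^\top$. The sequence $g=\sigma^2\mathbf A^\top\Gamma^{-1}\Delta$ satisfies $\mathbf Ag=\Delta$ and $\sum_tg(t)^2=\sigma^2\Delta^\top\Gamma^{-1}\Delta$. Shifting an innovation by $x$ moves the square root of its density by at most $|x|\sqrt{I_\epsilon}/2$ in $L^2$, where $I_\epsilon$ is the Fisher information. Squared Hellinger distance is subadditive over independent coordinates. Comparing $\epsilon$ with $\epsilon+g$ therefore proves (18).

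Put $\rho=c\,\mathcal I^{-1/2}\le c$ and $L=\lceil c^{-1/2}\rceil$. For $\theta\in\mathbb R^{6p}$ let
$$
\psi(\theta)=P_\theta(S_{ll}|\hat\theta_l-\theta_l|\le\rho).
$$
For $0\le j<L$, obtain $\theta[j]$ from $\theta$ by adding $3j\rho/S_{ll}$ to coordinate $l$. The events that define the $\psi(\theta[j])$ are disjoint. Hence
$$
\sum_{j<L}\psi(\theta[j])\le1+\sum_{j<L}d_{TV}(P_\theta,P_{\theta[j]}). \tag{19}
$$

The difference $\Delta=s_{\theta[j]}-s_\theta$ has the form $\operatorname{Re}(vw_k)$. Here $|v(t)|\le CL\rho$, and $v$ does not depend on the non-linear parameters. By orthogonality of the variables $w_k(t)$,
$$
\mathbb E\,\Delta^\top\Gamma^{-1}\Delta\le\mathbb E\,(vw_k)^*\Gamma^{-1}(vw_k)=\sum_t|v(t)|^2(\Gamma^{-1})_{tt}\le CL^2c^2 .
$$

Let $\bar\psi$ be the mean of $\psi$ over $\Pi$. Each translation $\theta\mapsto\theta[j]$ changes this mean by at most $CLc$. Averaging (19) over $\Pi$ and using (18), we get $L(\bar\psi-CLc)\le1+CL^2c$. Thus $\bar\psi\le C\sqrt c$. ∎

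## Appendix C

For an array $v$ on $\Lambda$, put $\hat v(\xi)=\sum_tv(t)e^{-\mathrm i\xi\cdot t}$. Then $v^*\Gamma v=(2\pi)^{-2}\int|\hat v|^2f$, where $\Gamma=\Gamma_{M,N}$. Under Assumption 3, $f$ is continuous and not identically zero, so $\Gamma$ is non-singular.

*Proof of Theorem 4.* We use the argument behind Kolmogorov's interpolation formula [11]. Completing the square gives
$$
(\Gamma^{-1})_{tt}=\sup_P\ (2\pi)^{-2}\int\big(2\operatorname{Re}P-|P|^2f\big),
$$
where $P$ ranges over the polynomials $e^{\mathrm i\xi\cdot t}\hat v(\xi)$. The integrand is at most $1/f$.

Conversely, choose a trigonometric polynomial $P$ uniformly close to $1/(f+\tau)$. It is admissible for all but $o(T)$ sites $t$, and $2/(f+\tau)-f/(f+\tau)^2\ge1/(f+\tau)$. Letting $\tau\downarrow0$, we obtain
$$
\mathcal I(M,N)/T\to(2\pi)^{-2}\int1/f\in(0,\infty].
$$
In case (a), this limit applied to $(M_0,N_0)$ shows that $K^2\mathcal I(M_0,N_0)/T\to\infty$. Lemma 1 and Theorem 2, used for every $\zeta$, give the claim. In case (b), $\mathcal I(M,N)\asymp T$, and Theorem 3 applies with a small $c$. ∎

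*Proof of Theorem 5.* Iterating the doubling condition gives an exponent $\kappa$ such that
$$
f_q\le C(1+|q-q'|)^\kappa f_{q'}\qquad\text{for all }q,q'. \tag{20}
$$
Fix $D>\kappa+2$.

*Lower bound in (4).* Let $v_q(t)=T^{-1/2}h(t)e^{\mathrm i\xi_q\cdot t}$. Then $\sum_{q\in\Lambda}v_qv_q^*\le I$, and $|v_q|\ge c$ for large $M,N$. Since $h$ is smooth, $|\hat v_q|^2\le CT(1+|q-q'|)^{-D}$ on $Q_{q'}$, for $q'$ in a period centred at $q$. So (20) gives $v_q^*\Gamma v_q\le Cf_q$. By Cauchy–Schwarz,
$$
\operatorname{tr}\Gamma^{-1}\ge\sum_qv_q^*\Gamma^{-1}v_q\ge\sum_q\frac{|v_q|^4}{v_q^*\Gamma v_q}\ge c\sum_q\frac1{f_q}.
$$

*Upper bound in (4).* We prove a sampling inequality of the type established in one variable by Mastroianni and Totik [14]. Given $v$, let $\mu_q=\max_{Q_q}|\hat v|$.

Let $g$ be a smooth compactly supported function equal to one on $[0,1]$. Then $\hat v$ is reproduced by convolution with the Fourier series of $g(m/M)g(n/N)$. Differentiating this kernel shows that, on $Q_q$,
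$$
M^{-1}|\partial_1\hat v|+N^{-1}|\partial_2\hat v|\le\tilde\mu_q:=C\sum_{q'\in\mathbb Z^2}(1+|q-q'|)^{-D}\mu_{q'} .
$$
By Cauchy–Schwarz, periodicity and (20), $\sum_{q\in\Lambda}f_q\tilde\mu_q^2\le C\sum_{q\in\Lambda}f_q\mu_q^2$.

Inside $Q_q$, take a rectangle with sides $\varrho$ times as long that contains a maximiser of $|\hat v|$. On it, $|\hat v|^2\ge\mu_q^2/2-C\varrho^2\tilde\mu_q^2$. By doubling, it carries at least a fraction $c_\varrho>0$ of $\int_{Q_q}f$. For a small fixed $\varrho$, we conclude that
$$
v^*\Gamma v\ge\frac{c_\varrho}T\sum_{q\in\Lambda}f_q\Big(\frac{\mu_q^2}2-C\varrho^2\tilde\mu_q^2\Big)\ge\frac cT\sum_{q\in\Lambda}f_q|\hat v(\xi_q)|^2. \tag{21}
$$
The last quadratic form has eigenvalues $cf_q$. This proves (4).

*The estimator.* Compare the cells for $(M,N)$ with those for $(M_0,N_0)$. For fixed $K$, each coarse cell meets a bounded number of fine cells. By doubling, the averages of $f$ over two cells that meet are comparable. So (4) gives $\mathcal I(M_0,N_0)\asymp\mathcal I(M,N)$.

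By (20) and (21), the least eigenvalue of $\Gamma_{M_0,N_0}$ is at least $cT^{-\kappa}$, which eventually exceeds $2^{-J}$. Therefore
$$
\operatorname{tr}(\Gamma_{M_0,N_0}+2^{-J}I)^{-1}\ge\tfrac12\mathcal I(M_0,N_0).
$$
Lemma 1 and Theorems 2 and 3 complete the proof. ∎

*ARMA fields are doubling.* Here $f$ is comparable to a non-negative trigonometric polynomial $P$. In one variable, $\int_{2I}P\le C\int_IP$ for all intervals $I$, with $C$ depending only on the degree.

For short intervals, centre $I$ at zero and substitute $x=\tan(\xi/2)$. After rescaling, the bound is the equivalence of norms on algebraic polynomials of bounded degree. For the other intervals it follows from equivalence of norms and periodicity. Applying the bound in each variable proves the claim.

*The examples.* The first row of the table is immediate from (4).

Under (5), the transfer function is $P_1(\xi_1)+e^{-\mathrm i\xi_2}P_2(\xi_1)$, where $P_1=1+\rho_1e^{-\mathrm i\xi_1}$ and $P_2=\rho_2+\rho_3e^{-\mathrm i\xi_1}$. The function
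$$
|P_1|^2-|P_2|^2=1+\rho_1^2-\rho_2^2-\rho_3^2+2(\rho_1-\rho_2\rho_3)\cos\xi_1
$$
has exactly two zeros. Both are simple, and $P_1\ne0$ at both. Near each, for a smooth function $\varphi$,
$$
f/\sigma^2=(|P_1|-|P_2|)^2+4|P_1||P_2|\sin^2\big((\xi_2-\varphi(\xi_1))/2\big).
$$
So $f$ is comparable to the squared distance from a two-point set. Then (4) has the order of $N^2\sum_{|q|\le N}(1+|q|)^{-2}$, which is $N^2\log N$.

In the third row, $f=\sigma^2(1+2\cos\xi_1+2\cos\xi_2)^2$. The bracket has critical values $5$, $1$ and $-3$, so it vanishes simply on a smooth curve. Then (4) has the order of $N^2\cdot N\sum_{j\ge0}(1+j)^{-2}$, which is $N^3$.

In the fourth row, $f\asymp|\xi|^{4r}$ on $[-\pi,\pi]^2$. Then (4) has the order of $N^{4r}\sum_q(1+|q|)^{-4r}$, which is $N^{4r}$.

Finally, let $f$ vanish near $\xi^*$. Choose $v$ with
$$
|\hat v(\xi)|=|\cos((\xi_1-\xi_1^*)/2)|^{M-1}\,|\cos((\xi_2-\xi_2^*)/2)|^{N-1}.
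$$
Then $|v|^2\ge1/T$ and $v^*\Gamma v\le Ce^{-cN}$. Hence $\mathcal I(M,N)\ge e^{cN}/(CT)$. Apply this to $(M_0,N_0)$ in Theorem 2.

## Appendix D

*Proof of Lemma 1.* Write $[u,v]=T^{-1}\sum_tu(t)\overline{v(t)}$. We first show that
$$
\sup_w|[X,w]|\to0\quad\text{in probability}, \tag{22}
$$
where the supremum is over all chirps. By stationarity, its mean is at most $\sum|a(j,k)|$ times the mean of $\sup_w|[\epsilon,w]|$.

Split $\epsilon$ into a bounded centred part and a part with arbitrarily small first absolute moment. For the bounded part, Hoeffding's inequality on a parameter grid of size polynomial in $T$ gives a mean of order at most $\sqrt{\log T/T}$. The other part contributes at most its first absolute moment. This proves (22).

We use Weyl's inequality in the following form [6, Proposition 4.3]. For each $c>0$ there is a $C$ such that, if $|M^{-1}\sum_{m\le M}e^{\mathrm i(am+bm^2)}|\ge c$, then some integer $1\le q\le C$ satisfies
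$$
\operatorname{dist}(qa,2\pi\mathbb Z)\le C/M,\qquad\operatorname{dist}(qb,2\pi\mathbb Z)\le C/M^2. \tag{23}
$$

Almost surely, $\pi,\beta_1^0,\dots,\beta_p^0$ are rationally independent. Fix such a $\theta^0$. By passing to subsequences, we may treat (22) as almost sure convergence.

The difference of any two distinct members of $\{\pm\beta_k^0\}$ is an irrational multiple of $\pi$. So by (23), the second largest of the $2p$ numbers $|[w_k^{\pm1},w]|$ tends to zero, uniformly in $w$. Also,
$$
2[y,w]=\sum_k\big(c_k[w_k,w]+\bar c_k[\bar w_k,w]\big)+o(1)
$$
uniformly in $w$, and this tends to $c_1$ at $w=w_1$. Since $|c_1|$ is strictly the largest modulus, the first maximiser satisfies $|[w_1^{\pm1},\tilde w]|\to1$. The sign is fixed along a further subsequence.

This correlation is a product of two one-dimensional averages, so each has modulus tending to one. The first has terms $e^{\mathrm i(am+bm^2)}$, with $a=\tilde\alpha\mp\alpha_1^0$ and $b=\tilde\beta\mp\beta_1^0$. These terms are therefore asymptotically constant in mean square. Second differences of the phase give $e^{2\mathrm ib}\to1$.

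The sum $\tilde\beta+\beta_1^0$ stays in a compact subset of $(0,\pi)$. This excludes $\bar w_1$, and then $b\to0$. By (23), $b=O(M^{-2})$. First differences now give $a\to0$, and (23) gives $a=O(M^{-1})$.

Every limit point $(a',b')$ of $(Ma,M^2b)$ satisfies $|\int_0^1e^{\mathrm i(a'x+b'x^2)}dx|=1$, and hence is zero. The same reasoning applies in the variable $n$, since $\tilde\delta-\delta_1^0$ stays in a compact subset of $(-\pi,\pi)$.

Thus $\tilde w-w_1\to0$ uniformly on $\Lambda$, and $\tilde c\to c_1$. After subtraction, the data follow (1) with $p-1$ components, and their errors still satisfy (22). Induction on $p$ completes the proof. ∎

## References

[1] Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2, 1095–1107.

[2] Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57, 1408–1418.

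[3] Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C. S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63, 1–38.

[4] Friedlander, B. and Francos, J. M. (1996). An estimation algorithm for 2-D polynomial phase signals. *IEEE Trans. Image Process.* 5, 1084–1087.

[5] Ghogho, M. and Swami, A. (1999). Fast computation of the exact FIM for deterministic signals in colored noise. *IEEE Trans. Signal Process.* 47, 52–61.

[6] Green, B. and Tao, T. (2012). The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.* 175, 465–540.

[7] Grenander, U. and Rosenblatt, M. (1957). *Statistical Analysis of Stationary Time Series.* Wiley.

[8] Grover, R., Kundu, D. and Mitra, A. (2018). Asymptotic of approximate least squares estimators of parameters two-dimensional chirp signal. arXiv:1807.09267.

[9] Grover, R., Kundu, D. and Mitra, A. (2019). An efficient methodology to estimate the parameters of a two-dimensional chirp signal model. arXiv:1902.04765.

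[10] Hannan, E. J. (1963). Regression for time series. In *Time Series Analysis* (M. Rosenblatt, ed.), 17–37. Wiley.

[11] Kolmogorov, A. N. (1941). Stationary sequences in Hilbert space. *Bull. Moscow State Univ. Math.* 2(6), 1–40.

[12] Lahiri, A. and Kundu, D. (2017). On parameter estimation of two-dimensional polynomial phase signal model. *Statist. Sinica* 27, 1779–1792.

[13] Li, J. and Stoica, P. (1996). An adaptive filtering approach to spectral estimation and SAR imaging. *IEEE Trans. Signal Process.* 44, 1469–1484.

[14] Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16, 37–71.

[15] Robinson, P. M. (1991). Automatic frequency domain inference on semiparametric and nonparametric models. *Econometrica* 59, 1329–1363.

[16] Shukla, A., Grover, R., Kundu, D. and Mitra, A. (2022). A computationally efficient algorithm to estimate the parameters of a two-dimensional chirp model with the product term. arXiv:2209.02975.

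[17] Vitale, R. A. (1973). An asymptotically efficient estimate in time series analysis. *Quart. Appl. Math.* 30, 421–440.
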